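# Latent Power Laws in the Indian Buffet Process: A Three-halves Law in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable-beta Indian buffet process (IBP) assigns order $n^\sigma$ features to $n$ objects. We study how much of this power law survives when the features are latent. The setting is the linear-Gaussian model with Gaussian loadings, known noise, fixed dimension $D$ and fixed $0<\sigma<1$. We prove that the mutual information between the features and $n$ observations is $(\log n)^{3D/2+1+o(1)}$. The size of the smallest accurate finite model, the number of features that can be located precisely, and the log Bayes factor against the ordinary IBP are each $(\log n)^{3D/2+O(1)}$. The optimal accuracy for estimating $\sigma$ is $(\log n)^{-3D/4+O(1)}$. The $O(1)$ terms are bounded independently of $D$.

## 1 Introduction

The IBP is mostly used as a prior for features that are never observed directly [1]. Teh and Görür [2] gave it power-law behavior through the stable-beta process, in the hope that matching such behavior would help learning. They tested it on observed features, the words of documents, and asked for finite models and cheaper constructions. In this paper we ask what the power law amounts to when the features are latent.

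Let $\mu=\{(p_k,A_k)\}$ be a Poisson process of *weights* and *loadings* with intensity $\nu\times N(0,s^2I_D)$, where

$$\nu(dp)=\kappa\,p^{-1-\sigma}(1-p)^{c+\sigma-1}dp,\qquad \kappa=\frac{\alpha\Gamma(1+c)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}.$$

Given $\mu$, the observations are independent, with

$$Z_{ik}\sim\mathrm{Bernoulli}(p_k)\ \text{independently},\qquad X_i\mid Z\sim N\Big(\sum_kZ_{ik}A_k,\ I_D\Big).\tag{1}$$

Write $P_\mu$ for the law of one observation given $\mu$, and $Q_\sigma$ for the marginal law of $X_{1:n}$. Let $Q_0$ be the marginal under an ordinary beta process ($\sigma=0$), with any fixed mass and concentration and the same loading law. A *$K$-feature model* is (1) under an arbitrary prior, which may depend on $n$, on lists of at most $K$ features.

Put $L=\log n$. A procedure *locates $k$ features* if it outputs $k$ points lying within $e^{-\sqrt L}$ of the loadings of $k$ distinct features, each of weight at least $e^{-\sqrt L}$. "Whp" means with probability tending to one under the stable-beta model.

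**Theorem.** Fix $\alpha,s>0$, $0<\sigma<1$, $c>-\sigma$, $D\ge1$ and $0<\eta<1/2$. Put

$$K_-=L^{3D/2-\eta},\qquad K_+=L^{3D/2+7/(1-\sigma)}.$$

The following hold as $n\to\infty$.

- **(a) Information.** For a constant $C$,
$$C^{-1}L^{3D/2+1}(\log L)^{-2D}\le I(\mu;X_{1:n})\le CL^{3D/2+1}.$$
- **(b) Finite models.** Some $K_+$-feature model has total variation distance $o(1)$ from $Q_\sigma$. Every $K_-$-feature model has distance $1-o(1)$.
- **(c) Evidence.** Whp, $K_-\le\log(dQ_\sigma/dQ_0)\le K_+$.
- **(d) Recovery.** Some procedure locates $\lceil L^{3D/2-1-\eta}\rceil$ features whp. Every procedure locates $\lceil K_+\rceil$ features with probability $o(1)$.
- **(e) The exponent.** There is an estimator, depending only on $D,s,\eta$, such that $|\hat\sigma-\sigma|\le L^{-3D/4+1/2+\eta}$ whp, locally uniformly in $\sigma$. Conversely, if $0\le\sigma'-\sigma\le L^{-3D/4-20}$, then the total variation distance between $Q_\sigma$ and $Q_{\sigma'}$ tends to zero.

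With $Z$ observed, all of these quantities behave very differently. For instance, comparing the numbers of dishes after $n/2$ and $n$ customers estimates $\sigma$ at rate $n^{-\sigma/2}$. Broderick, Jordan and Pitman [3] inferred $\sigma$ numerically in a latent factor model, but we know of no earlier rate for the latent problem.

The closest work on finite models is [4, 5, 6, 7]. The truncation bounds of [5] hold for every likelihood, and ask for $K\gg n^{\sigma/(1-\sigma)}$ ranked atoms. No guarantee valid for every likelihood can go below order $n^\sigma$, since that many features occur. Part (b) replaces these powers of $n$ by a power of $\log n$, and its converse covers all finite priors. Logarithmic approximations are familiar for Gaussian *mixtures* [8, 9], as are logarithmic truncations of Dirichlet process mixtures [10]. Moment matching, however, produces a mixture, which need not be a sum of independent binary features.

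Our approach is to take the logarithm of the characteristic function. A feature with odds $w$ and loading $A$ then becomes a train of spikes of size $w^j/j$ at the points $jA$. Heuristically, spikes remain visible up to $j\approx L$, and the noise allows resolution $L^{-1/2}$. This gives $L^{3/2}$ resolvable cells per axis.

Section 2 sets up this expansion. Section 3 shows that rare features can be compressed, that they mask perturbations, and that many can nevertheless be recovered. Section 4 deduces the theorem and Section 5 discusses it. Technical estimates are in the appendix.

## 2 Harmonics of a Bernoulli Process

Throughout, $n$ is large, $\ell=\log L$, and $C$ is a changing constant depending on the fixed parameters. The total variation norm of a measure is $\|\cdot\|$. We often use Markov's polynomial inequality: on $[0,1]$, $\max|q'|\le2J^2\max|q|$ if $\deg q\le J$.

In terms of the odds $w=p/(1-p)$, the measure $\nu$ is $\kappa w^{-1-\sigma}(1+w)^{-c}dw$. A feature with $p>1/2$ can be *folded*, that is, replaced by $(1-p,-A)$ and a deterministic shift $A$. Let $(v_k,a_k)$ be the odds and loadings after folding, and $b$ the total shift. These pairs again form a Poisson process with independent $N(0,s^2I)$ loadings, and

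$$\mathbb E\,\#\{k:v_k\ge u\}=(\kappa/\sigma)u^{-\sigma}+O(1)\quad\text{uniformly in }u>0.\tag{2}$$

The characteristic function of $P_\mu$ is $\exp(-|t|^2/2+\Psi_\mu(t))$, where

$$\Psi_\mu(t)=\mathrm it\cdot b+\int(e^{\mathrm it\cdot z}-1)\Lambda_\mu(dz),\qquad\Lambda_\mu=\sum_k\sum_{j\ge1}(-1)^{j-1}\frac{v_k^j}{j}\delta_{ja_k}.\tag{3}$$

This is the quasi-Lévy representation of Bernoulli laws [11]. We call $ja_k$ a *harmonic* of feature $k$.

Call $\mu$ *tame* if $|b|$, $\sum_kv_k/(1-v_k)$ and $\int|z|^2dP_\mu$ are at most $\ell$. These variables are almost surely finite and tight locally uniformly in $\sigma$, so $\mu$ is tame whp.

Let $d(P,P')$ be the supremum of $|P(H)-P'(H)|$ over half-spaces $H$. For the empirical law $\mathbb P_n$ of a sample from any $P$, the Vapnik–Chervonenkis inequality [12] gives $\Pr\{d(\mathbb P_n,P)>u\}\le8(n+1)^{D+1}e^{-nu^2/32}$. In particular,

$$\Pr\{d(\mathbb P_n,P)>n^{-2/5}/4\}\le\exp(-n^{1/6}).\tag{4}$$

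**Lemma 1.** If $\mu,\mu'$ are tame and $d(P_\mu,P_{\mu'})\le n^{-1/3}$, then $|\Psi_\mu(t)-\Psi_{\mu'}(t)|\le n^{-1/30}$ for $|t|\le\sqrt L/2$.

*Proof.* In any direction, the distribution functions differ at $u$ by at most $\min(n^{-1/3},\ell/u^2)$. Hence the characteristic functions differ by at most $4|t|\sqrt\ell\,n^{-1/6}$. Since $e^{|t|^2/2}\le n^{1/8}$ and $|e^{\Psi_\mu}|\ge e^{-2\ell}$, we get $|e^{\Psi_{\mu'}-\Psi_\mu}-1|\le n^{-1/24+o(1)}$. The claim follows by continuity from $t=0$. ∎

**Lemma 2.** Let $\varphi$ be the $N(0,I_D)$ density. There is a polynomial $\mathsf P:\mathbb R^D\to L^1(\mathbb R^D)$ of degree at most $M\asymp L^{3/2}$ such that $\|\varphi(\cdot-z)-\mathsf P(z)\|_1\le n^{-3}$ for $|z|\le(4+10s)L$.

*Proof.* The map $z\mapsto\varphi(\cdot-z)$ is entire, with $L^1$ norm $e^{|\mathrm{Im}\,z|^2/2}$. Expand it in tensor Chebyshev polynomials on the cube of half-side $(4+10s)L$. On the Bernstein polyellipse with parameter $e^{1/\sqrt L}$ its norm is at most $e^{CL}$. Coefficients of total degree $m$ therefore have norm at most $2^De^{CL-m/\sqrt L}$. Truncate at a large multiple of $L^{3/2}$. ∎

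## 3 Rare Features of the Stable-beta Process

### 3.1 Reduction to Moments

Give each feature the *layer* $y=\lceil|A|^2/2s^2\rceil+G$, where $G$ is independent and $\Pr(G=i)=(1-e^{-1})e^{-i}$ for $i\ge0$. Layer $y$ has probability $h_y\asymp y^{D/2}e^{-y}$. Within it, the density of $A$ is within a factor $e$ of uniform on the ball of radius $s\sqrt{2y}$.

Put $J=\lceil3L\rceil$. Layers $y>J$ have total weight at most $n^{-5/2}$ whp, so discarding them changes the law of $X_{1:n}$ by $o(1)$.

Let $N$ be $L^{3D/2+4}$ or $L^{3D/2+13}$, as specified below, and put $\varepsilon_y=(h_y/N)^{1/\sigma}$. For $y\le J$ we have $e^{-CL}\le\varepsilon_y\le e^{-y}$. A feature in such a layer is *light* if $w\le\varepsilon_y$, and *heavy* otherwise. Each layer has $O(N)$ heavy features in expectation. The expected total odds of the light features tends to zero.

Describe a light feature by $x=w/\varepsilon_y$ and a point $\zeta$ of the sphere $\mathbb S=S^{D+1}$. The first $D$ coordinates of $\zeta$ are $A/(s\sqrt{2y})$, and the other two are uniform on the remaining circle. The uniform law $\omega$ on $\mathbb S$ projects to the uniform law on the ball. So the light features of a layer are Poisson, with intensity within constant factors of

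$$Nx^{-1-\sigma}dx\,\omega(d\zeta).\tag{5}$$

Let $\mathcal F$ consist of the functions on $[0,1]\times\mathbb S$ that vanish at $x=0$ and are polynomials of degree at most $J$ in $x$ and $M$ in $\zeta$. Let $\Phi$ be a vector listing a basis of $\mathcal F$. Put $T_y=\sum\Phi(x,\zeta)$, summed over the light features of layer $y$. The $T_y$ determine the total light odds.

**Lemma 3.** Suppose two configurations in layers $y\le J$ have the same heavy features, the same $T_1,\dots,T_J$, and total light odds at most one. Then $\|P_\mu-P_{\mu'}\|\le Cn^{-3}$.

*Proof.* The light part of the sum in (1) has law $\exp(\bar\Lambda)$ in the convolution algebra, where

$$\bar\Lambda=\sum_{\rm light}\sum_j(-1)^{j-1}\frac{w^j}{j}(\delta_{jA}-\delta_0),\qquad\|\bar\Lambda\|\le4.$$

Thus $\|P_\mu-P_{\mu'}\|\le e^4\|\varphi*(\bar\Lambda-\bar\Lambda')\|_1$. Terms with $j>\lceil3L/y\rceil$ have total mass $O(n^{-3})$. The others have $|jA|\le10sL$, so we may replace $\varphi(\cdot-jA)$ by $\mathsf P(jA)$ at total cost $O(n^{-3})$. The resulting sum depends only on the $T_y$. ∎

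### 3.2 Compression

Put $K_0=L^{3D/2+6/(1-\sigma)}$. Let $\mathcal N$ consist of the lists of at most $K_0$ features with weights in $(0,1)$, loadings of norm at most $3s\sqrt L$, and all coordinates multiples of $n^{-3}$. Then $|\mathcal N|\le n^{CK_0}$ and $K_0L=o(K_+)$.

**Proposition 4.** Whp there is $\mu^*\in\mathcal N$ with $\|P_\mu-P_{\mu^*}\|\le n^{-2}$.

We delete the rarest features and restore each $T_y$ exactly by moving other weights. The idea of moving points under a sampling inequality comes from the construction of spherical designs by Bondarenko, Radchenko and Viazovska [13].

*Proof.* Take $N=L^{3D/2+4}$ and fix a layer. Divide $[0,1]$ into $4J^2$ equal intervals $I$. Using the Voronoi cells of a maximal separated set, divide $\mathbb S$ into cells $E$ of diameter at most $\rho=1/(10(D+2)^2M)$ and measure at least $M^{-D-1}/C$.

For $f\in\mathcal F$ put $g=\partial_xf$ and $m(\zeta)=\max_x|g(x,\zeta)|$. Let $m_E^+=\sup_Em$ and $m_E^-=\max_I\inf_{I\times E}|g|$. Appendix A.1 proves

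$$\sum_E\omega(E)m_E^+\le2\int m\,d\omega,\qquad\sum_E\omega(E)m_E^-\ge\frac38\int m\,d\omega.\tag{6}$$

Let $c_1,c_2>0$ be small constants, and put $\tau=c_2J^{-6/(1-\sigma)}$. We have $NJ^{-2}\omega(E)\ge\sqrt L/C$. So by (5) and Poisson Chernoff bounds, whp the following hold in all layers and cells:

- For each $I$, at least $n_E=\lceil c_1NJ^{-2}\omega(E)\rceil$ features have $\zeta\in E$ and $x$ in the middle half of $I$. Choose $n_E$ of them as *movers*.
- The features with $\zeta\in E$ and $x<\tau$ satisfy $\sum x\le CN\omega(E)\tau^{1-\sigma}$.

Delete all features with $x<\tau$, and let $V$ be their contribution to $T_y$. Move each mover by an amount $|u_i|\le\delta=1/(64J^4)$, which keeps it in its interval. This adds

$$F(u)=\sum_i[\Phi(x_i+u_i,\zeta_i)-\Phi(x_i,\zeta_i)].$$

Choose $u$ to minimize $|V-F(u)|$, and suppose that $e=V-F(u)\ne0$. Take $f=e\cdot\Phi$, so that $\int m\,d\omega>0$. Optimality gives $u_ig(x_i+u_i,\zeta_i)=\delta|g(x_i+u_i,\zeta_i)|$. By Taylor's formula and Markov's inequality,

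$$f(x_i+u_i,\zeta_i)-f(x_i,\zeta_i)\ge\delta|g(x_i+u_i,\zeta_i)|-\delta^2J^2m(\zeta_i).$$

Summing and using (6),

$$e\cdot F(u)\ge\sum_En_E\big(\delta m_E^--4J^4\delta^2m_E^+\big)\ge\tfrac18c_1NJ^{-2}\delta\int m\,d\omega.$$

On the other hand $|f(x,\zeta)|\le xm(\zeta)$, so $e\cdot V\le CN\tau^{1-\sigma}\int m\,d\omega$. For small $c_2$ this gives $|e|^2=e\cdot V-e\cdot F(u)<0$, a contradiction. Hence $F(u)=V$.

The expected number of undeleted features is $O(JN\tau^{-\sigma})=O(K_0/L)$. Apply Lemma 3, and then round the coordinates at cost $O(K_0n^{-3})$. ∎

### 3.3 Masking

Now take $N=L^{3D/2+13}$ and $\tau_0=1/(8J^2)$. By (5), each layer contains an independent Poisson component of mean $2N_1$, with $N_1=\lfloor N/C\rfloor$, whose points are uniform on $[\tau_0,1]\times\mathbb S$. Except with probability at most $1/n$, it has at least $N_1$ points. Call the first $N_1$ the *mask*. Given everything else, they are independent and uniform. Let $S$ be their contribution to $T_y$.

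**Lemma 5.** The basis $\Phi$ can be chosen so that $|\partial_x\Phi|^2\le N$ everywhere, $\int\max_x|e\cdot\partial_x\Phi|\,d\omega\le CJ^5$ for unit vectors $e$, and for every fixed vector $V$,

$$\|\mathrm{Law}(S+V)-\mathrm{Law}(S)\|\le CJ^5N^{-1/2}|V|+C/n.$$

The proof is in Appendix A.2. The lemma implies that $P_\mu$ is spread over about $L^{3D/2}$ independent directions.

**Proposition 6.** Let $K_1=L^{3D/2}\ell^{-2D}$. There is a set $\mathcal G$ of tame configurations, containing $\mu$ whp, such that for every probability law $P$,

$$\Pr\{\mu\in\mathcal G,\ d(P_\mu,P)\le n^{-1/3}/2\}\le n^{-K_1/C}.$$

*Proof.* Put $j=\lfloor L/\ell^2\rfloor$ and $R_0=sj/\sqrt D$. Let $\mathcal T$ consist of the $t\in(\pi/R_0)\mathbb Z^D$ with $|t|\le\sqrt L/2$ and positive first coordinate. Then $|\mathcal T|\asymp K_1$. Take independent $U_t$ uniform on $[0,n^{-1/60}]$, and define on $[-R_0,R_0]^D$ the signed measure

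$$\lambda(dz)=2(2R_0)^{-D}\sum_{t\in\mathcal T}U_t\cos(t\cdot z)\,dz.$$

Orthogonality gives $\int(e^{\mathrm it\cdot z}-1)\,d\lambda=U_t$, and $\|\lambda\|\le n^{-1/60+o(1)}$.

Taking Fourier transforms in Lemma 2 gives polynomials $q_t$ of degree at most $M$ with $|q_t(z)-e^{\mathrm it\cdot z}|\le n^{-3+1/8}$ on the ball of that lemma. In layer 1 define

$$f_t(x,\zeta)=\sum_{m\le J}(-1)^{m-1}\frac{(\varepsilon_1x)^m}{m}\big(q_t(mA)-1\big),$$

whose real and imaginary parts lie in $\mathcal F$. The mask contributes $\sum f_t(x_i,\zeta_i)+O(n^{-2})$ to $\Psi_\mu(t)$.

For $f\in\mathcal F$, let $f^{[j]}(A)$ be its coefficient of $x^j$, evaluated at a fixed measurable lift of $A$ to $\mathbb S$. Define

$$\mathcal V(f)=(-1)^{j-1}j\,\varepsilon_1^{-j}\int f^{[j]}(z/j)\,\lambda(dz),\qquad V=\mathcal V(\Phi).$$

Then $\mathcal V(f_t)=U_t+O(n^{-2})$. Since $\varepsilon_1\ge L^{-C}$, applying Markov's inequality $j$ times gives

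$$|V|\le j(2J^2/\varepsilon_1)^j\sqrt N\,\|\lambda\|\le n^{-1/60+o(1)}.$$

By Lemma 5 we can couple $\mu$ with a copy $\tilde\mu$ independent of $U$ so that, on an event $\mathcal A$ of probability $1-o(1)$, they agree outside the mask and $S=\tilde S+V$. On $\mathcal A$,

$$\Psi_\mu(t)=\Psi_{\tilde\mu}(t)+U_t+O(n^{-2})\qquad(t\in\mathcal T).$$

By Lemma 1, all tame $\mu$ in the given ball around $P$ have $\Psi_\mu$ within $n^{-1/30}$ of one fixed function on $\mathcal T$. Conditioning on $\tilde\mu$, the probability that this and $\mathcal A$ both occur is at most $(4n^{-1/60})^{|\mathcal T|}$. Let $\mathcal G$ consist of the tame $\mu$ with $\Pr(\mathcal A\mid\mu)\ge1/2$. ∎

### 3.4 Recovery from High Harmonics

Fix $0<\gamma_1<\gamma_2$ and put

$$\theta_i=\gamma_i\sqrt\ell,\qquad\beta_i=\sigma^2s^2\gamma_i^2/2,\qquad R=L/\ell,\qquad r=L^{-1/2+\eta/(4D)}.$$

A folded feature is a *target* if $v\ge e^{-\theta_1|a|}$, and *strong* if $v\ge e^{-\theta_2|a|}$. Targets are strong. In a tame configuration $v\le\ell/(1+\ell)$, so strong features have $|a|\ge\ell^{-2}$.

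For an integer $B$, call a tame configuration *regular* if:

- **(R1)** Strong features have $|a|\le\ell$, and $\sum_{|a_k|>L^{2/3}}v_k\le1/n$.
- **(R2)** Each ball of radius $r$ meeting $\{R/2\le|z|\le2R\}$ contains at most $B$ harmonics of strong features.
- **(R3)** $|\sum m_ia_{k_i}|\ge L^{-B}$ for any one, two or three distinct strong features and any nonzero integers $|m_i|\le L^2$.

Appendix A.3 shows that, for a suitable $B=B(D,\eta)$, $\mu$ is regular whp provided

$$\beta_2<3D/2-1-\eta/2.\tag{7}$$

**Lemma 7.** Suppose $\mathcal Y\subset\mathbb R^D$ has at most $L^C$ points, with at most $2B$ in any ball of radius $r$. Let $z_0$ be at distance at least $\delta$ from $\mathcal Y$, where $\delta\le1$. Then there is a complex measure $\mathsf m$ on $\{|t|\le\sqrt L/4\}$, with $\|\mathsf m\|\le(8/\delta)^{2B}$, such that $G(z)=\int e^{\mathrm it\cdot z}d\mathsf m$ is one at $z_0$ and zero on $\mathcal Y$.

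The proof, in Appendix A.4, multiplies interpolants over separated classes, a device from super-resolution [14, 15].

**Proposition 8.** Let $\mu,\mu'$ be regular with $d(P_\mu,P_{\mu'})\le n^{-1/3}$. For each target $(v,a)$ of $\mu$ there is a strong feature $(v',a')$ of $\mu'$ with

$$|a-a'|\le e^{-R/2},\qquad|\log(v/v')|\le e^{-R/2}.$$

This matching is injective.

*Proof.* Let $z_0$ be a harmonic of the target with $R\le|z_0|\le R+3\ell$. Let $\mathcal X,\mathcal X'$ be the harmonics of strong features of $\mu,\mu'$ within $\sqrt L$ of $z_0$, with coefficients $\lambda_z,\lambda'_z$ in (3). Their indices are at most $2L\ell$. By (R3), each of the two sets is $L^{-B}$-separated. By (R2), their union satisfies the counting hypotheses of Lemma 7.

*Isolating the strong harmonics.* For $\mathsf m$ supported in $\{|t|\le\sqrt L/4\}$, put $g(z)=G(z)e^{-|z-z_0|^2/2}$. This is the transform of a measure dominated by $|\mathsf m|*N(0,I)$. Integrate $\Psi_\mu-\Psi_{\mu'}$ against that measure. Use Lemma 1 for $|t|\le\sqrt L/2$, and the bound $4\ell(1+|t|)$ elsewhere. Since $g(0)$ and $\nabla g(0)$ are $O(\|\mathsf m\|/n)$, we obtain

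$$\Big|\int g\,d(\Lambda_\mu-\Lambda_{\mu'})\Big|\le\|\mathsf m\|n^{-1/40}.$$

Harmonics farther than $\sqrt L$ from $z_0$, and features with $|a_k|>L^{2/3}$, contribute $O(\ell n^{-1/2}\|\mathsf m\|)$. For any other feature that is not strong, the harmonics within $\sqrt L$ of $z_0$ satisfy $(j-1)|a_k|\ge R-2L^{2/3}$. Their total mass is therefore at most $e^{-\theta_2(R-2L^{2/3})}v_k/(1-v_k)$.

In contrast, $|\lambda_{z_0}|\ge e^{-\theta_1R(1+o(1))}$. Since $\theta_2R=o(L)$ and $\theta_2-\theta_1\asymp\sqrt\ell$, it follows that

$$\Big|\sum_{\mathcal X}\lambda_zg(z)-\sum_{\mathcal X'}\lambda_z'g(z)\Big|\le\|\mathsf m\|\,|\lambda_{z_0}|\,e^{-(2B+1)R}.\tag{8}$$

*Matching one harmonic.* Suppose no point of $\mathcal X'$ is within $e^{-R}$ of $z_0$. Apply Lemma 7 to $(\mathcal X\cup\mathcal X')\setminus\{z_0\}$ with $\delta=e^{-R}$. Then (8) gives $1\le8^{2B}e^{-R}$, which is false. So such a point $z'$ exists.

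Apply the lemma again, omitting both $z_0$ and $z'$, with $\delta=L^{-B}/2$. Now $\|\mathsf m\|$ and $|\nabla g|$ are at most $L^C$, so (8) yields

$$\lambda'_{z'}/\lambda_{z_0}=1+O(e^{-3R/4}).\tag{9}$$

*Matching the feature.* Let $j=\lceil R/|a|\rceil$, and match $ja$, $(j+1)a$ and $(j+2)a$ in this way. The three matches have second difference at most $4e^{-R}$. By (R3) they belong to one feature $(v',a')$, say with indices $j_0,j_1,j_2$.

Put $q=j_1-j_0$. Then $|a-qa'|\le2e^{-R}$, so $|(j_0-qj)a'|\le(2j+1)e^{-R}$. This forces $j_0=qj$, hence $q\ge1$ and $j_1=q(j+1)$. By (9),

$$(v'^q/v)^i=q\big(1+O(e^{-3R/4})\big)\qquad(i=j,j+1).$$

Dividing gives $v'^q/v=1+O(e^{-3R/4})$, and substituting back gives $q=1$. Injectivity follows from (R3). ∎

## 4 Learning with Latent Stable-beta Processes

We now prove the five parts of the theorem.

### 4.1 Information

Consider the event $\{\mu\in\mathcal G,\ d(P_\mu,\mathbb P_n)\le n^{-1/3}/2\}$. By (4) it has probability $1-o(1)$. If $\mu$ and the data are drawn independently from their marginals, Proposition 6 bounds its probability by $n^{-K_1/C}$. Data processing gives $I(\mu;X_{1:n})\ge K_1L/C$.

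For the upper bound we use the covering argument of [16]. Marginally, the noiseless sum $Y$ in (1) is compound Poisson with Gaussian jumps, so $\mathbb Ee^{|Y|}$ and $\mathbb Ee^{|X_1|}$ are finite. Given $\mu$, move the mass of $Y$ outside the ball of radius $4L$ to the origin. By Carathéodory's theorem, a law on at most $CM^D$ points of that ball has the same moments up to degree $M$.

Lemma 2 and rounding now give a fixed family of $n^{CM^D}$ densities $q$, one of which is within $Cn^{-3}+2\Pr(|Y|>4L\mid\mu)$ of the density $p$ of $P_\mu$ in $L^1$. Mix each $q$ with a density proportional to $e^{-|z|}$, given weight $n^{-3}$. Then $\log(p/q)\le3L+|z|+C$. Using $p\log(p/q)-p+q\le|p-q|(1+\log^+(p/q))$, we get $\mathbb E\min_q\mathrm{KL}(p\|q)\le n^{-2}$. Comparing with the uniform mixture of the product laws $q^n$ gives

$$I(\mu;X_{1:n})\le CM^DL+n\,\mathbb E\min_q\mathrm{KL}(p\|q)\le CL^{3D/2+1}.$$

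### 4.2 Finite Models

Let $\mu^*$ be the first element of $\mathcal N$ satisfying Proposition 4, or the empty list if there is none. Its law defines a $K_0$-feature model within $o(1)$ of $Q_\sigma$.

For the converse, let $\mathcal M$ be the set of laws $P_{\mu'}$ with at most $K_-$ features. Suppose $\mu$ is tame and $d(P_\mu,P')<n^{-2/5}$ for some $P'\in\mathcal M$. Then $P'$ puts mass at most $3Dn^{-2/5}$ outside $[-n,n]^D$.

Fold the features of $P'$. If a loading has sup norm above $2n$, then whatever the other terms are, one value of its indicator puts the observation outside the cube. Its weight is therefore at most $3Dn^{-2/5}$. Delete all such features. The shift must then have sup norm at most $4K_-n$. Round all remaining parameters to multiples of $1/n$.

This places $P_\mu$ within $d$-distance $n^{-1/3}/2$ of one of $n^{CK_-}$ fixed laws. Since $K_-=o(K_1)$, Proposition 6 shows that $d(P_\mu,\mathcal M)\ge n^{-2/5}$ whp.

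Let $\mathcal E=\{d(\mathbb P_n,\mathcal M)>n^{-2/5}/2\}$. By (4),

$$Q_\sigma(\mathcal E)\to1,\qquad P^n(\mathcal E)\le\exp(-n^{1/6})\ \text{ whenever }d(P,\mathcal M)\le n^{-2/5}/4.\tag{10}$$

Thus $\mathcal E$ separates $Q_\sigma$ from every $K_-$-feature model.

### 4.3 Evidence for the Power Law

Under the beta process, the number of weights above $1/n$ is Poisson with mean $O(L)$. It exceeds $K_-$ with probability at most $e^{-2K_-+O(L)}$. The sum $\Sigma$ of the other weights satisfies $\mathbb Ee^{n\Sigma}\le C$, so $\Pr(\Sigma>n^{-1/2})\le Ce^{-\sqrt n}$. As $L=o(K_-)$, (10) gives $Q_0(\mathcal E)=o(e^{-K_-})$. Hence

$$Q_\sigma\{\log(dQ_\sigma/dQ_0)<K_-\}\le Q_\sigma(\mathcal E^c)+e^{K_-}Q_0(\mathcal E)\to0.$$

For the upper bound, fix $\mu^*\in\mathcal N$. Require the beta process features of weight above $n^{-3}/2$ to match those of $\mu^*$ bijectively, to within $n^{-3}/2$ in each coordinate. Require the other weights to sum to at most $n^{-5/2}$.

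Each matching box has intensity at least $n^{-C}$, the total intensity above the cutoff is $O(L)$, and coinciding boxes cost at most a factor $\lceil K_0\rceil!$. So these requirements hold with probability at least $n^{-CK_0}$. They put the law of one observation within $n^{-2}$ of $P_{\mu^*}$. For $\mathcal E'=\{\log(dQ_\sigma/dQ_0)>K_+\}$ we obtain

$$e^{-K_+}\ge Q_0(\mathcal E')\ge n^{-CK_0}\big(P_{\mu^*}^n(\mathcal E')-1/n\big).$$

Thus $P^n_{\mu^*}(\mathcal E')\to0$ uniformly on $\mathcal N$, and Proposition 4 gives $Q_\sigma(\mathcal E')\to0$.

### 4.4 Locating Features

Choose $\gamma_1<\gamma_2$ satisfying (7) and

$$\beta_1>3D/2-1-\eta.\tag{11}$$

Fix a sequence of regular configurations whose laws are $d$-dense among those of all regular configurations. One exists because $L^1$ is separable. Let $\hat\mu$ be the first with $d(P_{\hat\mu},\mathbb P_n)\le n^{-2/5}$. Whp it exists, and Proposition 8 applies to $\mu$ and $\hat\mu$ in both directions.

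For $i=1,2$ let $H_i(\mu)=\#\{k:v_k\ge2^ie^{-\theta_1|a_k|}\}$. By (2), these counts are Poisson with means

$$2^{-i\sigma}\bar H+O(1),\qquad\bar H=(\kappa/\sigma)\mathbb Ee^{\sigma\theta_1|A|}\ge L^{\beta_1}/C.\tag{12}$$

Features counted by $H_1(\mu)$ match distinct targets of $\hat\mu$. By tameness, at most $\ell^2$ targets of $\hat\mu$ have odds above $1/\ell$. Output the loadings of $\lceil L^{3D/2-1-\eta}\rceil$ of the others, which whp is possible by (11). They match distinct strong features of $\mu$ with $e^{-\theta_2\ell}\le v\le2/\ell$. Whp none of these was folded, because only finitely many features are. So they are located.

Conversely, let $\delta=e^{-\sqrt L}$ and $k=\lceil K_+\rceil$. By the Mecke formula, any fixed $k$ points locate $k$ features of $\mu$ with probability at most $(C\delta^{D-\sigma})^k$. Generate the data from $\mu^*$ instead of $\mu$, at cost $o(1)$, and sum over the possible values of $\mu^*$. The success probability of any procedure is at most

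$$o(1)+n^{CK_0}(C\delta^{1-\sigma})^k=o(1).$$

### 4.5 The Stability Exponent

*Estimation.* Assume (7). The expected number of features with $\log v+\theta_1|a|$ within $e^{-R/3}$ of $\log2$ or $\log4$ is $O(\bar He^{-R/3})=o(1)$. Proposition 8 therefore gives $H_i(\hat\mu)=H_i(\mu)$ whp. By (12),

$$\log_2\big(H_1(\hat\mu)/H_2(\hat\mu)\big)=\sigma+O_P(L^{-\beta_1/2}).$$

The choice $\gamma_2=2\gamma_1=1/(2s)$ satisfies (7) for every $\sigma$, and gives a consistent pilot estimate. A fixed pair $(\gamma_1,\gamma_2)$ satisfies (7) and (11) on an open set of $\sigma$. Cover $(0,1)$ by a locally finite family of closed intervals, each inside such a set. Use the pair attached to an interval containing the pilot. Whp this is one of the finitely many intervals containing $\sigma$, which gives the claimed accuracy. All the probability bounds used are locally uniform in $\sigma$.

*Impossibility.* Let $\Delta=\sigma'-\sigma$, and let $\nu'$ be the Lévy measure for $\sigma'$, in odds. Use the layers and masks of Section 3.3, with thresholds defined from $\sigma$, and discard layers $y>J$. We have

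$$\log(d\nu'/d\nu)=\Delta\big(\log(1/w)+O(1)\big),\qquad(\tau_0\varepsilon_y)^{-\Delta}\le2.$$

Define a hybrid prior using $\nu$ above $\tau_0\varepsilon_y$ and $\nu'$ below it. By the Hellinger bound for Poisson processes, its squared total variation distance from the $\sigma'$ prior is at most

$$\sum_{y\le J}h_y\int_{w>\tau_0\varepsilon_y}\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2\le CJ\Delta^2L^2N\tau_0^{-\sigma}\to0.$$

To compare the hybrid with the $\sigma$ prior, map each odds $w'\le\tau_0\varepsilon_y$ to the $w\le w'$ defined by $\nu(w,\tau_0\varepsilon_y]=\nu'(w',\tau_0\varepsilon_y]$, keeping the loading. This carries $\nu'$ to $\nu$ on that range, and

$$C^{-1}(w'-w)w'^{-1-\sigma}\le\nu(w,w']=(\nu'-\nu)(w',\tau_0\varepsilon_y]\le C\Delta w'^{-\sigma'}\log(1/w').$$

In scaled coordinates, $0\le x'-x\le C\Delta Lx'^{1-\Delta}\log(e/x')$.

The resulting change $V_y$ in $T_y$ is a Poisson sum, independent of the mask, over points with intensity at most $CNx'^{-1-\sigma'}dx'\,d\omega$. The two bounds on $\partial_x\Phi$ in Lemma 5 give

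$$|\mathbb EV_y|\le C\Delta LJ^5N,\qquad\mathbb E|V_y-\mathbb EV_y|^2\le C\Delta^2L^2N^2.$$

Apply Lemma 5 in each layer. The two joint laws of the heavy features and $T_1,\dots,T_J$ differ by at most $C\Delta L^{12}\sqrt N+CJ/n=o(1)$. We can therefore couple the priors so that these variables agree whp. Lemma 3 completes the proof of the theorem. ∎

## 5 Discussion

In fixed dimension, the stability exponent governs how many features occur, but not the exponent of the information in the data. The upper bound in (a) used only an exponential moment of the noiseless sum. Up to powers of $\log\log n$, the stable-beta model is therefore as hard to predict as any Gaussian location mixture prior with that moment. Yet it has a finite counterpart of polylogarithmic size.

Only part (a) has an exact exponent. In the other parts we determined the coefficient of $D$, and the remaining gaps are substantial when $D$ is small or $\sigma$ is near one. We make no claim of computational efficiency for the estimator, and the weights of our finite model are dependent. The proofs also do not cover $D$ growing with $n$, where polynomial rates should eventually return.

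## A Derivation of the Technical Estimates

### A.1 The sampling inequality (6)

Regard $g$ as a polynomial on $\mathbb S$ with values in $C[0,1]$, so that $m$ is its pointwise norm. Let $\partial_{ij}$ generate rotations in a coordinate plane. Along such a rotation, $g$ is a trigonometric polynomial of degree at most $M$. M. Riesz's interpolation formula writes its derivative as a combination of translates whose coefficients have absolute sum $M$. Hence $\int\|\partial_{ij}g\|\,d\omega\le M\int m\,d\omega$. Also, $\partial_{ij}$ does not increase degree.

Any point within distance $\rho$ of $\zeta$ is $e^X\zeta$ for a skew matrix $X$ with entries bounded by $\rho$. Let $\mathrm{osc}(\zeta)$ be the supremum of $\|g(\zeta')-g(\zeta)\|$ over those points. Expanding $g(e^X\zeta)$ in its Taylor series and bounding each product of generators gives

$$\int\mathrm{osc}\,d\omega\le\big(e^{\rho M(D+2)^2}-1\big)\int m\,d\omega\le\tfrac18\int m\,d\omega.$$

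For $\zeta\in E$ we have $m_E^+\le m(\zeta)+\mathrm{osc}(\zeta)$. By Markov's inequality, $|g(\cdot,\zeta)|\ge m(\zeta)/2$ on an interval $I$ containing its maximizer. So $m_E^-\ge m(\zeta)/2-\mathrm{osc}(\zeta)$. Integrating proves (6).

### A.2 Proof of Lemma 5

We use two standard results.

- *Matrix Chernoff* [17]. Let $\psi_i\in\mathbb R^k$ be iid with $\mathbb E\psi\psi^\top=I$ and $|\psi|\le W$. The spectrum of $\sum_{i\le N_1}\psi_i\psi_i^\top$ lies in $[N_1/2,2N_1]$ except with probability at most $2ke^{-N_1/(8W^2)}$.
- *Gaussian integration by parts* [18, Section 1.3]. For standard Gaussian $\xi$ and a Lipschitz vector field $u$, put $\delta(u)=\xi\cdot u-\mathrm{div}\,u$. Then $\mathbb E[u\cdot\nabla f]=\mathbb E[f\delta(u)]$ for bounded Lipschitz $f$, and $\mathbb E\delta(u)^2\le\mathbb E|u|^2+\mathbb E\sum_k|\partial_ku|^2$.

Write a mask coordinate as $x(\xi)=\tau_0+(1-\tau_0)F_0(\xi)$, where $\xi$ is standard normal with distribution function $F_0$. Choose $\Phi$ so that $\psi=\partial_\xi\Phi(x(\xi),\zeta)$ has $\mathbb E\psi\psi^\top=I$. Write $\psi'=\partial_\xi\psi$.

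The modulus of a polynomial $q$ of degree at most $J$ is at least half its maximum on a subinterval of $[0,1]$ of length $1/(4J^2)$. At least half of that interval lies in $[\tau_0,1]$. Since $F_0'\ge\min(F_0,1-F_0)/C$, it follows that

$$\max_{[0,1]}q^2\le CJ^6\,\mathbb E\big[x'(\xi)^2q(x(\xi))^2\big].$$

For a unit vector $e$, put $\Theta_e(\zeta)=\mathbb E_\xi(e\cdot\psi)^2$, which integrates to one. The last display and Markov's inequality give, everywhere,

$$(e\cdot\partial_x\Phi)^2+(e\cdot\psi)^2+(e\cdot\psi')^2\le CJ^{10}\Theta_e(\zeta).\tag{13}$$

By rotation invariance, the squares of an orthonormal basis of spherical polynomials of degree at most $M$ sum to the dimension, which is $O(M^{D+1})$. As $\Theta_e$ is an average of squares of such polynomials, $\Theta_e\le CM^{D+1}$. So $|\partial_x\Phi|$, $|\psi|$ and $|\psi'|$ are at most $W$, where $W^2=CJ^{10}M^{D+1}=O(NL^{-3/2})$. Together with (13), this proves the first two claims.

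Let $\Xi$ have columns $\psi_i$, so that it is the Jacobian of $S$ in $\xi$, and put $\Gamma=\Xi\Xi^\top$. Apply matrix Chernoff to $\psi$ and to the spherical basis. Except with probability $O(1/n)$, we have $\Gamma\succeq N_1I/2$, and $\sum_i\Theta_e(\zeta_i)\le2N_1$ for all unit $e$. Fix $\zeta_i$ with the second property. By (13), for all $\xi$ and $h$,

$$\sum_k(\psi_k'\cdot h)^2\le CJ^{10}N|h|^2.\tag{14}$$

Let $\chi$ be a piecewise linear function of the least singular value of $\Xi/\sqrt{N_1}$, zero below $1/2$ and one above $1/\sqrt2$. Since $\Xi$ is $W$-Lipschitz in $\xi$, we have $|\nabla\chi|\le C$.

Where $\chi>0$, put $h=\Gamma^{-1}V$ and $u=\Xi^\top h$. Then $\Xi u=V$, $|h|\le C|V|/N$ and $|u|\le C|V|/\sqrt N$. With $e_k$ the $k$th coordinate vector,

$$\partial_ku=(\psi_k'\cdot h)e_k-\Xi^\top\Gamma^{-1}\big(\psi_k'u_k+\psi_k(\psi_k'\cdot h)\big).$$

The operator norm of $\Xi^\top\Gamma^{-1}$ is at most $C/\sqrt N$, so $|\partial_ku|\le C(|u_k|+|\psi_k'\cdot h|)$. By (14), $\mathbb E\delta(\chi u)^2\le CJ^{10}|V|^2/N$. For smooth compactly supported $f$ with $|f|\le1$,

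$$\Big|\frac d{dt}\mathbb E[\chi f(S+tV)]\Big|=\big|\mathbb E[f(S+tV)\delta(\chi u)]\big|\le CJ^5|V|/\sqrt N.$$

Integrate over $0\le t\le1$, average over the $\zeta_i$, and add the exceptional probabilities. ∎

### A.3 Regularity

By (2), the strong loadings form a Poisson process with density at most

$$Ce^{\sigma\theta_2|a|-|a|^2/2s^2}\le CL^{\beta_2}.$$

Its total intensity is $L^{\beta_2+o(1)}$, and its intensity on $\{|a|>\ell\}$ tends to zero. Also $\mathbb E\sum_{|a_k|>L^{2/3}}v_k\le Ce^{-L^{4/3}/C}$. This proves (R1).

For (R2), choose at most $L^{2D}$ balls of radius $3r$ such that every relevant ball lies in one of them. Consider strong features with $\ell^{-2}\le|a|\le\ell$. Each has at most one harmonic in a chosen ball. The number having one there is Poisson, with mean at most

$$\sum_{R/(3\ell)\le j\le3R\ell^2}CL^{\beta_2}(r/j)^D\le L^{\beta_2+1-3D/2+\eta/4+o(1)}\le L^{-\eta/5}.$$

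So (R2) fails with probability at most $L^{2D-B\eta/5}+o(1)$.

By the Mecke formula, the expected number of violations of (R3) is at most $L^{6+3\beta_2-BD+o(1)}$. Any integer $B>10D/\eta$ makes both bounds tend to zero.

### A.4 Proof of Lemma 7

For each of the at most $2B$ points $y\in\mathcal Y$ within $r$ of $z_0$, let $t$ be the unit vector along $z_0-y$. Use the factor

$$\frac{1-e^{\mathrm it\cdot(z-y)}}{1-e^{\mathrm it\cdot(z_0-y)}}.$$

Its Fourier measure has norm at most $4/\delta$ and support in the unit ball.

Color the other points greedily into $2B$ classes, each $r$-separated. A class remains $r$-separated when $z_0$ is added. Let $G_0$ be the Fourier transform of a smooth probability density supported in the unit ball, and put $\Omega=\sqrt L/(16B)$. The product $\Omega r$ grows as a power of $L$, and $G_0$ decays faster than every power. So on each enlarged class, the matrix $G_0(\Omega(y-y'))$ has unit diagonal and absolute off-diagonal column sums at most $1/2$.

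Inverting this matrix gives a function $\sum_yc_yG_0(\Omega(z-y))$, with $\sum|c_y|\le2$, that is one at $z_0$ and zero on the class. Multiply all the factors. The norms multiply to at most $(8/\delta)^{2B}$, and the support radii add to at most $2B(\Omega+1)\le\sqrt L/4$. ∎
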